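\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf 1}
\newcommand{\sv}[1]{\|#1\|_v^*}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathsf H}
\newcommand{\bPsi}{\boldsymbol\Psi}

\title{Minimax Rates for the Conditional Super Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Conditional Super Learner (CSL) of Valdes, Interian, Gennatas and van der Laan uses cross validation to decide which expert predicts at each covariate value. We determine how fast it approaches its oracle. Under the hypotheses of the original theorem, the worst-case excess risk of the single step CSL has exact order $n^{-2/3}$, with no logarithm, in every dimension. We then consider a much more flexible class of partitions, in which a change of expert is charged by how much the experts disagree. With total charge $M$ and $d\ge4$ covariates, the minimax rate is $(Md\log n/n)^{2/3}$. If two experts are distinct but within $t$ of each other with probability $O(t^\beta)$, the exponent $2/3$ improves to $(2+\beta)/(3+\beta)$, and this is again optimal. For strongly convex losses, a mixture of two CSLs attains these rates without a variance condition at the oracle. The main tool is a Leibniz inequality for Shannon entropy.
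\end{abstract}

\section{Introduction}

The super learner chooses among the members of a library, or among their combinations, by minimizing cross-validated risk \cite{SL}. Since different members may be best in different regions, it is natural to let the choice depend on the covariates \cite{Yang}. Valdes et al.\ \cite{CSL} turned this idea into the CSL and analyzed it through the sectional variation norm. Their Theorem 3.1 bounds the excess risk over the oracle by $O_P(n^{-1/2})$. Under a variance condition at the oracle it states the bound $O_P(n^{-1/2-\alpha})$, with guaranteed exponent $\alpha=2/(2+d_1)$ for observations of dimension $d_1$.

Better rates are known for balls in that norm. Bibaut and van der Laan \cite{BvdL} obtain excess risk $n^{-2/3}(\log n)^{4(d-1)/3}$ for $d$ covariates with a bounded density. Wang et al.\ \cite{MHAL} obtain $n^{-2/3}$, up to logarithms, for cross-validated meta learning, again under a variance condition. The entropy of mixed smoothness classes has recently been determined sharply \cite{BNU}. However, no analysis of the whole ball can go below its minimax lower bound $n^{-2/3}(\log n)^{2(d-1)/3}$ \cite{FGS,KG}. A separate line of work measures a partition by its Natarajan dimension \cite{Lauer} or its number of parameters \cite{GNR}; see also \cite{He}. Such counts are not controlled by the variation norm, which permits arbitrarily many switches between experts that nearly agree.

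We use a feature of the CSL that the variation ball ignores: at each point, its prediction belongs to a short list that is known before the validation data are seen. This article contains:
\begin{enumerate}
\item The exact rate $n^{-2/3}$ for the single step CSL under the hypotheses of \cite{CSL}.
\item The rate $(Md\log n/n)^{2/3}$ under a bound $M$ on a switching cost, for every covariate distribution and with a universal constant. For $d\ge3$ this is below the minimax lower bound for the variation ball. The result extends to linear experts refitted on their regions.
\item The faster exponent $(2+\beta)/(3+\beta)$ when near ties between experts are rare. It is attained without knowledge of $\beta$.
\item Oracle inequalities at these rates without the variance condition at the oracle, with leading constant one for a soft CSL.
\item Matching lower bounds, including the factors $M$, $d$ and $\log n$. They also show that the exponent stated in \cite{CSL} cannot hold uniformly when $2\le d_1\le9$.
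\end{enumerate}

\section{Conditional Super Learner}

\subsection{Definition of CSL}

A library consists of $J\ge2$ experts $\psi_1,\dots,\psi_J:[0,1]^d\to[0,1]$. A \emph{gate} is a map $o:[0,1]^d\to\{1,\dots,J\}$, and its \emph{ensemble} is
\[
\psi_o(x)=\psi_{o(x)}(x).
\]
In \cite{CSL} the gate is called the oracle. We keep that word for the gate with the smallest true risk.

A c\`adl\`ag function $\psi$ of finite sectional variation has the form $\psi(x)=\nu_\psi([0,x])$ for a unique finite signed measure $\nu_\psi$ on $[0,1]^d$. Its sectional variation norm $\sv\psi$ is the total variation of $\nu_\psi$ \cite{AD}.

\subsection{The cost of switching}

A \emph{score} is a finite sum $F(x)=\sum_u a_u\one\{x\ge u\}$ with integer coefficients, so that $\sv F=\sum_u|a_u|$. Its \emph{cut points} in direction $i$ are the positive coordinates $u_i$ of the knots with $a_u\neq0$. The indicator of a finite union of right-open rectangles is a score, and so is a vote of several decision trees.

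\begin{definition}
For a score $F$ and a function $\Delta$ with $\sv\Delta<\infty$, the \emph{switching cost} $S(F,\Delta)$ is the total variation of the image of $\nu_F\otimes\nu_\Delta$ under
\[
(u,w)\longmapsto\big(u\vee w,\ \{i:u_i>w_i\}\big),
\]
where $u\vee w$ is the coordinatewise maximum. We call the second component the mark.
\end{definition}

For example, if $d=1$ and $c>0$, then $S(\one_{[c,1]},\Delta)=|\Delta(c-)|+|\nu_\Delta|([c,1])$. This is the disagreement at the switch plus its variation afterwards.

\begin{lemma}\label{lem:cost}
$S(F,\cdot)$ is a seminorm, and
\[
\sv{F\Delta}\le S(F,\Delta)\le\sv F\,\sv\Delta .
\]
The first inequality is an equality if $|\nu_\Delta|\{w:w_i=c\}=0$ for every $i$ and every cut point $c$ of $F$ in direction $i$. In particular, it is an equality whenever $\Delta$ is continuous.
\end{lemma}

\begin{proof}
The image measure is linear in $\Delta$, and taking images does not increase total variation. Since $\one\{x\ge u\}\one\{x\ge w\}=\one\{x\ge u\vee w\}$, forgetting the mark gives $\nu_{F\Delta}$. This proves the first sentence.

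Under the stated condition, the mark almost everywhere equals the set of $i$ for which $(u\vee w)_i$ is a cut point in direction $i$. The marked measure is then an image of $\nu_{F\Delta}$, which gives equality. Finally, the restriction of $\nu_\Delta$ to $\{w_i=c\}$ has as its distribution function the jump of $\Delta$ across that hyperplane. It vanishes if $\Delta$ is continuous.
\end{proof}

\begin{definition}\label{def:MQ}
We call $\psi_o$ an \emph{$(M,Q)$-ensemble} if there are scores $F_{jk}$, $j<k$, with $F_{jk}>0$ on $\{o=j\}$ and $F_{jk}\le0$ on $\{o=k\}$, such that
\[
\sum_{j<k}S(F_{jk},\psi_j-\psi_k)\le M,\qquad
\max_{j<k}\sv{F_{jk}}\le Q,\qquad \max_j\sv{\psi_j}\le Q .
\]
\end{definition}

Only $\log Q$ will enter the rates, so $Q$ may be any fixed power of $n$.

To compare this definition with bounded variation, take a partition into right-open rectangles and let $F_{jk}=\one\{o=j\}$. Suppose that the experts are continuous, or more generally that the cuts avoid their jumps. If the experts and the two-expert ensembles $\psi_k+\one\{o=j\}(\psi_j-\psi_k)$, $j<k$, have norm at most $M_0$, then Lemma \ref{lem:cost} allows $M=J^2M_0$. For $J=2$ this asks only that the experts and $\psi_o$ itself have bounded variation. With at most $n$ cut points per axis we have $\sv{F_{jk}}\le(2n+2)^d$, which is polynomial in $n$ for fixed $d$.

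\section{Theoretical Guarantees}

This section has three steps:
\begin{enumerate}
\item Derive oracle inequalities for cross validation from a covering condition.
\item Prove that condition for the CSL.
\item Show that the resulting rates cannot be improved.
\end{enumerate}
Throughout, $C$ denotes a universal constant that may change from line to line. We assume that minimizers exist and that suprema are measurable.

\subsection{Formalizing meta learning}

\subsubsection{Data generating process and loss function}

We observe $n$ independent copies of $O=(X,Y)\sim P_0$, with $X\in[0,1]^d$. The loss is $L(\psi)(O)=\ell(\psi(X),O)$, where $\ell$ is bounded and $\ell(\cdot,O)$ is $1$-Lipschitz on $[0,1]$. Write $\psi_0$ for the target function and $R_0=P_0L(\psi_0)$.

\subsubsection{Cross validation and the oracle selector}

Split the sample into $V\ge2$ folds of size $m=n/V\ge2$. Let $P^1_{n,v}$ be the empirical measure of fold $v$, and $P_{n,v}$ that of the other folds. Let $\G_v$ be a class of $[0,1]$-valued functions that depends on the data only through $P_{n,v}$. Each gate $o$ in a family $\mathcal F$ yields fitted ensembles $g_o=(g_{o,v})_{v\le V}$ with $g_{o,v}\in\G_v$. The family $\mathcal F$ may depend on all the data. For $g=(g_v)_{v\le V}$, put
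\[
CV(g)=\frac1V\sum_vP^1_{n,v}L(g_v),\qquad R(g)=\frac1V\sum_vP_0L(g_v).
\]

\noindent{\bf Selector and oracle:} The CSL $\hat g$ minimizes $CV$ over $\{g_o:o\in\mathcal F\}$. The oracle $g^*$ minimizes $R$ over the same set.

\smallskip
\noindent{\bf Soft CSL:} The soft CSL $\tilde g$ minimizes $CV$ over the mixtures $(1-a)\hat g+ag_o$, with $a\in[0,1]$ and $o\in\mathcal F$. This is Audibert's star algorithm \cite{Aud}, applied to the cross-validated risk.

\subsubsection{Restrictions on the candidates}

\noindent{\bf Covering condition:} There are constants $A\ge1$ and $B\ge0$ with the following property.
\begin{itemize}
\item[(E)] For all $v$, all $x_1,\dots,x_m$ and all $t\ge1/m$, the class $\G_v$ can be split into at most $\exp(A/t+B)$ parts, so that two functions in one part differ by at most $t$ at every $x_i$.
\end{itemize}

\noindent{\bf Gap condition:} Let $\Gamma_{v,t}(x)$ be the supremum of those differences $|g(x)-g'(x)|$, $g,g'\in\G_v$, that do not exceed $t$. Fix $\beta\ge0$ and $\gamma\ge1$ such that
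\begin{itemize}
\item[(G)] $E\,P_0\Gamma_{v,t}^2\le\gamma t^{2+\beta}$ for all $v$ and all $t>0$.
\end{itemize}
Condition (G) always holds with $\beta=0$ and $\gamma=1$. If $\G_v$ consists of ensembles of one library, it holds whenever
\[
P_0\big(0<|\psi_j(X)-\psi_k(X)|\le t\text{ for some }j,k\big)\le\gamma t^\beta .
\]
For instance, $\beta=1$ for affine experts with separated slope vectors when $X$ has a bounded density. The condition resembles the margin condition of classification \cite{AT}, but it makes no reference to $\psi_0$.

\subsubsection{Rate of convergence}

Set
\begin{equation}\label{eq:r}
\theta=\frac{2+\beta}{3+\beta},\qquad
r=\gamma^{1-\theta}\Big(\frac Am\Big)^{\theta}+\frac{B+\log m}{m}.
\end{equation}

\begin{theorem}\label{thm:rate}
Assume (E) and (G), and let $K\ge1$.
\begin{enumerate}
\item[(i)] If, almost surely,
\begin{equation}\label{eq:cv}
\frac1V\sum_vP_0\{L(\hat g_v)-L(g_v^*)\}^2\le K\{R(\hat g)-R(g^*)\},
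\end{equation}
then $E\{R(\hat g)-R(g^*)\}\le CKr$.
\item[(ii)] If $P_0\{L(g)-L(\psi_0)\}^2\le K\{P_0L(g)-R_0\}$ for all $v$ and $g\in\G_v$, then for $0<\delta\le1$,
\[
E\{R(\hat g)-R_0\}\le(1+\delta)E\{R(g^*)-R_0\}+CKr/\delta .
\]
\item[(iii)] If $z\mapsto\ell(z,O)-\mu z^2/2$ is convex for some constant $\mu\in(0,1]$, then
\[
E\{R(\tilde g)-R(g^*)\}\le Cr/\mu .
\]
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:cv} is the variance condition of \cite[Theorem 3.1]{CSL}. The hypothesis of (ii) is the standing assumption $M_2<\infty$ of that paper. The proof adapts the offset method of \cite{LRS}, extended to general losses in \cite{Vij}. Because $g^*$ depends on every fold, we bound the empirical process uniformly over the comparator as well.

\begin{proof}
Let $\mathcal H_v$ consist of the functions $h=L((1-a)g_1+ag_2)-L(g_3)$ with $g_1,g_2,g_3\in\G_v$ and $a\in[0,1]$. Then $|h|\le1$ and $0\in\mathcal H_v$. For $0<\kappa\le1$, define
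\[
W_v=\sup_{h\in\mathcal H_v}\big\{(P_0-P^1_{n,v})h-\kappa\min(P_0h^2,P^1_{n,v}h^2)\big\}.
\]
We first prove that
\begin{equation}\label{eq:W}
EW_v\le Cr/\kappa .
\end{equation}
Choose $t=(A/(\gamma m))^{1/(3+\beta)}$, so that $\gamma t^{2+\beta}=A/(tm)$ is the first term of $r$. If $t\notin[1/m,1]$, then $r\ge1$ and \eqref{eq:W} follows from $W_v\le2$. Assume therefore that $t\in[1/m,1]$.

\emph{Symmetrization.} Condition on $P_{n,v}$ and write $P_m=P^1_{n,v}$. With $\phi_\pm(z)=z\pm\kappa z^2/2$, the quantity in braces is the larger of the two expressions
\[
(P_0-P_m)\phi_\pm(h)-\tfrac\kappa2(P_0+P_m)h^2 .
\]
Both suprema are nonnegative, so it suffices to treat each separately. Fix $\phi=\phi_+$ or $\phi_-$. On $[-1,1]$ it is $2$-Lipschitz and satisfies $|\phi(z)|\le\frac32|z|$. Replace $P_0$ by an independent sample, and exchange the paired observations according to independent uniform signs $\varepsilon_i$. The quadratic term is unchanged by these exchanges. Hence the expected supremum is at most $2EZ$, where
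\[
Z=\sup_{u\in U}\big\{\langle\varepsilon,u\rangle_m-c\|u\|_m^2\big\},\qquad
U=\{(\phi(h(O_i)))_{i\le m}:h\in\mathcal H_v\},\qquad c=\frac{2\kappa}9,
\]
and $\langle\varepsilon,u\rangle_m=m^{-1}\sum_i\varepsilon_iu_i$.

\emph{Chaining.} Fix the observations and let $s\ge1/m$. Apply (E) to $g_1,g_2,g_3$, and split the range of $a$ into $m$ equal intervals. Two members of $\G_v$ that differ by at most $s$ at $X_i$ differ there by at most $\Gamma_{v,s}(X_i)$. Thus $U$ splits into at most $\exp e(s)$ parts of $\|\cdot\|_m$-diameter at most $D(s)$, where
\[
e(s)=3A/s+3B+\log m,\qquad D(s)=4(P_m\Gamma_{v,s}^2)^{1/2}+2/m .
\]
Let $t_k=2^{-k}t$ for $0\le k\le k_*$, where $t_{k_*}\in[1/m,2/m)$. Let $\pi_ku$ be a fixed representative of the part containing $u$ at scale $t_k$.

At the coarsest scale, $\|u\|_m^2\ge\frac12\|\pi_0u\|_m^2-D(t)^2$. For every fixed vector $y$ we have $E_\varepsilon\exp(c\sum_i\varepsilon_iy_i-\frac{c^2}2\sum_iy_i^2)\le1$. Jensen's inequality then gives
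\[
E_\varepsilon\max_u\big\{\langle\varepsilon,\pi_0u\rangle_m-\tfrac c2\|\pi_0u\|_m^2\big\}\le \frac{e(t)}{cm}.
\]
There are at most $\exp(2e(t_k))$ links $\pi_ku-\pi_{k-1}u$, each of norm at most $2D(t_{k-1})$. Also, $\|u-\pi_{k_*}u\|_m\le10/m$. The maximal inequality for finitely many sub-Gaussian variables yields
\[
E_\varepsilon Z\le\frac{e(t)}{cm}+cD(t)^2+4\sum_{k=1}^{k_*}D(t_{k-1})\sqrt{\frac{e(t_k)}m}+\frac{10}m .
\]
Now average over all the data. By (G), $ED(s)^2\le32\gamma s^{2+\beta}+8/m^2$. Moreover, $e(t_k)\le2^ke(t)$, $2^{k_*}\le m$ and $e(t)/m\le3r$. The expected sum is therefore at most
\[
C\big(\sqrt{\gamma t^{2+\beta}}+m^{-1/2}\big)\sqrt{e(t)/m}\le Cr,
\]
and \eqref{eq:W} follows. Write $\bar W=V^{-1}\sum_vW_v$.

\emph{Parts (i) and (ii).} Since $CV(\hat g)\le CV(g^*)$,
\[
R(\hat g)-R(g^*)\le\bar W+\frac\kappa V\sum_vP_0\{L(\hat g_v)-L(g^*_v)\}^2 .
\]
For (i), take $\kappa=1/(2K)$. For (ii), the last term is at most $2\kappa K\{R(\hat g)+R(g^*)-2R_0\}$. Take $\kappa=\delta/(6K)$ and use $(1+\delta/3)/(1-\delta/3)\le1+\delta$.

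\emph{Part (iii).} Put $\|g\|_n^2=V^{-1}\sum_vP^1_{n,v}g_v^2$ and $\xi=CV(g^*)-CV(\tilde g)$. Comparing $\tilde g$ with $(\hat g+g^*)/2$, and using strong convexity, gives $\xi\ge\frac\mu8\|\hat g-g^*\|_n^2$. Since $\tilde g$ minimizes $CV$ on a segment containing $\hat g$, we also have
\[
\xi\ge CV(\hat g)-CV(\tilde g)\ge\tfrac\mu2\|\hat g-\tilde g\|_n^2.
\]
By the triangle inequality, $\xi\ge\frac\mu{18}\|\tilde g-g^*\|_n^2$. With $h_v=L(\tilde g_v)-L(g_v^*)$ and $\kappa=\mu/18$, the Lipschitz property now gives
\[
R(\tilde g)-R(g^*)\le\frac1V\sum_v\big\{(P_0-P^1_{n,v})h_v-\kappa P^1_{n,v}h_v^2\big\}\le\bar W. \qedhere
\]
\end{proof}

\subsection{The Conditional Super Learner}

We now verify (E) for four classes $\G_v$. In each, the experts or the spaces containing them may depend arbitrarily on $P_{n,v}$. Let $M\ge1$, and let $Q\ge\max(n,d,J)$ be an integer.

\begin{itemize}
\item[(a)] {\bf Single step CSL with bounded switching cost:} $\G_v$ consists of the $(M,Q)$-ensembles of one library.
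\item[(b)] {\bf CSL with refitted experts:} $\G_v$ consists of all $(M,Q)$-ensembles whose $j$th expert lies in a given linear space of dimension at most $p$, for each $j$. The experts may thus be refitted for each gate, for example by ridge regression or the lasso.
\item[(c)] {\bf Gates that preserve the parameter space:} The library lies in a set $\bPsi$ of functions of norm at most $M$. The class $\G_v$ consists of its ensembles under the gates that map every $J$-tuple in $\bPsi^J$ into $\bPsi$. This is the restriction that \cite[Section 3.1.4]{CSL} places on a meta-learning model.
\item[(d)] {\bf Ensembles of bounded variation:} $\G_v$ consists of all c\`adl\`ag ensembles of one library with $\sv{\psi_o}\le M$.
\end{itemize}

\begin{theorem}\label{thm:cover}
Condition (E) holds with
\[
\begin{array}{lll}
\text{(a)}& A=20Md\log Q,& B=0;\\
\text{(b)}& A=80Md\log Q,& B=5Jp\log Q;\\
\text{(c)}& A=2^{d+2}MJ\log J,& B=0;\\
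\text{(d)}& A=C_dM(\log n)^{2d+1},\quad& B=0.
\end{array}
\]
\end{theorem}

Parts (a) and (b) rest on the next lemma. For a finite family $Z=(Z_a)$ of finitely valued random variables and weights $\lambda_a\ge0$, define
\[
\HH(Z;\lambda)=\int_0^\infty H\big((Z_a)_{a:\lambda_a>s}\big)\,ds,
\]
where $H$ is Shannon entropy. This is the Lov\'asz extension \cite{Lov} of the joint entropy.

Extend functions on $[N]^d=\{1,\dots,N\}^d$ by zero when some coordinate is $0$. Put $\partial_if(z)=f(z)-f(z-e_i)$. For $T\subset\{1,\dots,d\}$, put $\partial_T=\prod_{i\in T}\partial_i$ and $e_T=\sum_{i\in T}e_i$.

\begin{lemma}[Leibniz inequality for entropy]\label{lem:leibniz}
For a finitely valued random function $F$ on $[N]^d$ and a nonrandom function $\Delta$,
\[
\HH(F;|\Delta|)\le\sum_{T\subset\{1,\dots,d\}}\ \sum_{z\in[N]^d}|\partial_{T^c}\Delta(z-e_T)|\;H\big(\partial_TF(z)\big).
\]
\end{lemma}

\begin{proof}
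For any ordering $\prec$ of the indices, the chain rule and the fact that conditioning reduces entropy give
\[
\sum_{a:\lambda_a>s}H(Z_a\mid Z_b,\ b\prec a)\le H\big((Z_a)_{a:\lambda_a>s}\big).
\]
Equality holds for all $s$ when the ordering is by decreasing weight. Integrating over $s$,
\[
\HH(Z;\lambda)=\max_\prec\sum_a\lambda_aH(Z_a\mid Z_b,\ b\prec a).
\]
Hence $\HH$ is nondecreasing and subadditive in $\lambda$.

We use induction on $d$. For $d=0$ both sides equal $|\Delta|H(F)$. For $d\ge1$, let $F_k$ and $\Delta_k$ be the slices with last coordinate $k$. Let $\HH_k$ be the value of $\HH(F;\cdot)$ with weights $|\Delta|$ on slices $1,\dots,k$ and zero elsewhere. Define $\HH_k'$ in the same way, except that slice $k$ has weights $|\Delta_{k-1}|$. Monotonicity and subadditivity give
\[
\HH_k\le\HH_k'+\HH(F_k;|\Delta_k-\Delta_{k-1}|).
\]
In $\HH_k'$, the variables $F_k(y)$ and $F_{k-1}(y)$ have the same weight. At every level $s$, we may therefore replace $F_k(y)$ by $F_k(y)-F_{k-1}(y)$ without changing the joint entropy. Subadditivity of entropy then gives
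\[
\HH_k'\le\HH_{k-1}+\HH(F_k-F_{k-1};|\Delta_{k-1}|).
\]
For $k=1$ this reads $0\le0$. Summing over $k$,
\[
\HH(F;|\Delta|)\le\sum_{k=1}^N\big\{\HH(F_k-F_{k-1};|\Delta_{k-1}|)+\HH(F_k;|\Delta_k-\Delta_{k-1}|)\big\}.
\]
Apply the induction hypothesis to both terms. The first produces the sets $T$ that contain $d$, and the second produces those that do not.
\end{proof}

The induction loses no factor in passing from one dimension to the next. This is why the power of $\log n$ in (a) does not depend on $d$.

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Fix the training sample, the points $x_1,\dots,x_m$ and $t\ge1/m$. Note that $Q\ge n\ge4$.

\emph{Part (a).} Write $\Delta_{jk}=\psi_j-\psi_k$. Attach to each ensemble a gate and scores as in Definition \ref{def:MQ}. Its \emph{pattern} is the list of values $F_{jk}(x_i)$ over the triples with $|\Delta_{jk}(x_i)|>t$. If two gates choose $j$ and $k>j$ at $x_i$, then their values of $F_{jk}(x_i)$ differ. So two ensembles with the same pattern differ by at most $t$ at every $x_i$.

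The number $\mathcal N$ of patterns is finite, because $|F_{jk}|\le Q$. Keep one system of scores for each pattern, and draw one of these systems uniformly at random. Then
\begin{equation}\label{eq:count}
\log\mathcal N\le\sum_{j<k}H\big((F_{jk}(x_i))_{i:|\Delta_{jk}(x_i)|>t}\big).
\end{equation}
Fix a pair and write $F=F_{jk}$ and $\Delta=\Delta_{jk}$. We have $\sv\Delta\le2Q$.

We pass to a grid that does not depend on $F$. On each axis, select the $m$ sample coordinates and $4Q^5$ equally spaced quantiles of the corresponding marginal of $|\nu_\Delta|$. The cells of the axis are the selected points and the intervals that remain. Each of these intervals has marginal mass at most $Q^{-4}/2$. Numbering the cells in increasing order defines a coordinatewise nondecreasing map $\tau:[0,1]^d\to[N]^d$ with $N+1\le Q^7$.

Let $\bar F$ and $\bar\Delta$ be the distribution functions of the images of $\nu_F$ and $\nu_\Delta$ under $\tau$. Sample coordinates are singleton cells, so $\bar F(\tau x_i)=F(x_i)$ and $\bar\Delta(\tau x_i)=\Delta(x_i)$. The marked measure of the pair $(\bar F,\bar\Delta)$ gives the point $(z,T)$ the mass
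\[
\nu_{\bar F}\{u_T=z_T,\ u_{T^c}\le z_{T^c}\}\;\nu_{\bar\Delta}\{w_T<z_T,\ w_{T^c}=z_{T^c}\}
=\partial_T\bar F(z)\,\partial_{T^c}\bar\Delta(z-e_T),
\]
where all inequalities are coordinatewise.

We have $\tau(u\vee w)=\tau u\vee\tau w$. The marks of $(u,w)$ and $(\tau u,\tau w)$ differ only if, for some $i$, the coordinates $u_i$ and $w_i$ lie in the same interval cell. This set has $|\nu_F|\otimes|\nu_\Delta|$-measure at most $Qd\,Q^{-4}/2\le Q^{-2}/2$. Changing a map on a set changes the image measure, in total variation, by at most twice the mass of that set. Writing $\omega_{T,z}=|\partial_{T^c}\bar\Delta(z-e_T)|$, we conclude that
\begin{equation}\label{eq:grid}
\sum_{T,z}\omega_{T,z}|\partial_T\bar F(z)|\le S(F,\Delta)+Q^{-2}.
\end{equation}
For fixed $T$ and $z_T$, the sum of $\omega_{T,z}$ over $z_{T^c}$ is at most $\sv\Delta$. Therefore
\begin{equation}\label{eq:weights}
\sum_{T,z}\omega_{T,z}\le2Q(N+1)^d\le2Q^{7d+1}.
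\end{equation}

Let $\zeta$ be an integer random variable and $0<\rho\le1/2$. Gibbs' inequality against the law $k\mapsto\frac{1-\rho}{1+\rho}\rho^{|k|}$ gives $H(\zeta)\le E|\zeta|\log(1/\rho)+3\rho$. Take $\rho=Q^{-7d-5}$. By Lemma \ref{lem:leibniz}, \eqref{eq:grid} and \eqref{eq:weights},
\[
t\,H\big((F(x_i))_{i:|\Delta(x_i)|>t}\big)\le\HH(\bar F;|\bar\Delta|)
\le12d\log Q\,\{ES(F,\Delta)+Q^{-2}\}+Q^{-2}.
\]
There are at most $Q^2/2$ pairs. So \eqref{eq:count} gives
\[
t\log\mathcal N\le12(M+\tfrac12)d\log Q+\tfrac12\le20Md\log Q .
\]

\emph{Part (b).} In each linear space, consider the $[0,1]$-valued functions of norm at most $Q$. Choose among them a maximal $Q^{-3}$-separated set for $\sv\cdot$. By comparison of volumes it has at most $(1+2Q^4)^p\le Q^{5p}$ elements. Replace every expert by its nearest element, and keep the gate and the scores. By Lemma \ref{lem:cost}, the total cost increases by at most $\binom J2\,Q\cdot2Q^{-3}\le1$. The ensemble changes uniformly by at most $Q^{-3}\le t/4$. Now apply the count in (a), with $2M$ and $t/2$, to each of the at most $Q^{5Jp}$ resulting libraries. That count holds for every positive scale.

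\emph{Part (c).} Let $\mathcal E$ be the family of sets $I$ such that $\one_I\psi+\one_{I^c}\psi'\in\bPsi$ for all $\psi,\psi'\in\bPsi$. It contains every region $\{o=j\}$ of an admissible gate, and it is closed under complements. It is also closed under intersections, because
\[
\one_{I\cap I'}\psi+\one_{(I\cap I')^c}\psi'=\one_I(\one_{I'}\psi+\one_{(I')^c}\psi')+\one_{I^c}\psi'.
\]
For each pair of sample points that $\mathcal E$ separates, choose one separating set. Let $I_1,\dots,I_q$ be the atoms of the finite algebra generated by these sets. Every admissible gate is constant on the sample points in each $I_l$.

Fix $\Delta=\psi_j-\psi_1$. For any signs $\varepsilon_l$, the function $\sum_l\varepsilon_l\one_{I_l}\Delta$ is a difference of two members of $\bPsi$, so it has norm at most $2M$. Let $\partial=\partial_1\cdots\partial_d$ act on the product grid of the sample coordinates. At each grid point $z$, at most $2^d$ of the numbers $b_l=\partial(\one_{I_l}\Delta)(z)$ are nonzero. For random signs, it follows that
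\[
E\Big|\sum_l\varepsilon_lb_l\Big|\ge\max_l|b_l|\ge2^{-d}\sum_l|b_l|.
\]
Summing over $z$ gives
\[
\sum_l\max_i|(\one_{I_l}\Delta)(x_i)|\le\sum_l\sum_z|\partial(\one_{I_l}\Delta)(z)|\le2^{d+1}M .
\]
If two experts differ by more than $t$ at a point, then one of them differs from $\psi_1$ by more than $t/2$. Hence at most $2^{d+2}MJ/t$ atoms contain such a sample point. Split $\G_v$ according to the labels of the gate on the sample points of these atoms.

\emph{Part (d).} This is a routine dyadic count. For $g\in\G_v$, regard $\partial g$ on the same product grid as a signed measure on $[2^l]^d$, where $m\le2^l<2m$. Its total variation is at most $M$. Put $b=(l+1)^d$. Each grid point lies in $b$ dyadic boxes, and each lower orthant is a disjoint union of at most $b$ dyadic boxes.

Record the mass of every dyadic box in units of $t/(2b)$, rounded toward zero. Two functions with the same record differ by at most $t$ on the grid. A record is an integer vector with at most $(4m)^d$ coordinates and $\ell_1$ norm at most $2b^2M/t$. There are at most $(2(4m)^d+1)^{2b^2M/t}$ such vectors.
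\end{proof}

Substituting Theorem \ref{thm:cover} into \eqref{eq:r} gives our main result.

\begin{corollary}\label{cor:main}
Fix $V$, $\beta$ and $\gamma$, and suppose that $\log Q=O(\log n)$. For every distribution of $X$, the three conclusions of Theorem \ref{thm:rate} hold with $r$ of at most the following order:
\[
\begin{array}{c|c|c}
\text{class}&\text{without a gap condition}&\text{under (G), with }\theta=\frac{2+\beta}{3+\beta}\\[2pt]\hline
\text{(a)}&(Md\log n/n)^{2/3}&(Md\log n/n)^\theta\\
\text{(b)}&(Md\log n/n)^{2/3}+Jp\log n/n&\\
\text{(c)}&n^{-2/3}&n^{-\theta}\\
\text{(d)}&((\log n)^{2d+1}/n)^{2/3}&((\log n)^{2d+1}/n)^\theta
\end{array}
\]
In (a) and (b), the quantities $M,d,J,p$ may grow with $n$. In (c) and (d), $M$, $d$ and $J$ are fixed.
\end{corollary}

\paragraph{Discussion of Corollary \ref{cor:main}.}
In \cite{CSL} the loss is not assumed to be Lipschitz. Instead, $L(\bPsi)$ has bounded sectional variation as a class of functions of $O$. Row (c) covers that setting too. The loss of an ensemble is the loss of the selected expert, so the same gates preserve $L(\bPsi)$. Take $O$ as the covariate, the functions $L(\psi_j)$, rescaled into $[0,1]$, as the experts, and $\ell(z,O)=z$. Part (i) then gives excess risk $O(n^{-2/3})$ for the single step CSL under the hypotheses of \cite[Theorem 3.1]{CSL}.

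Restriction (c) is strong, since it must hold for every tuple in $\bPsi^J$, including tuples of ensembles. Class (a) constrains a gate only through the fitted library.

\subsection{Lower bounds}

Let $Y\in\{0,1\}$ and $L(\psi)=\frac12(Y-\psi(X))^2$, so that $\psi_0(x)=E(Y\mid X=x)$.

\begin{theorem}\label{thm:lower}
For every $\beta\ge0$ there is $c_\beta>0$ such that the following holds for $n\ge n_0(\beta)$. In each case below, there are two nonrandom experts and a law of $X$ satisfying (G) with $\gamma=1$, for which
\[
\inf_{\hat\psi}\sup_{\psi_0\in\G}E\{P_0L(\hat\psi)-R_0\}\ge c_\beta\,r_* .
\]
The infimum is over all estimators based on the $n$ observations.
\begin{enumerate}
\item[(i)] Here $d\ge4$, $M\ge1$ and $Md\le\sqrt n$; $\G$ is class (a) with $Q=n$; and $r_*=(Md\log n/n)^\theta$.
\item[(ii)] Here $d\ge1$; $\G$ is class (c) with $M=2$ and a suitable $\bPsi$; and $r_*=n^{-\theta}$.
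\end{enumerate}
\end{theorem}

Part (i) uses the fact that unions of $k$ orthants can shatter order $dk\log k$ points. This is due to Csik\'os, Kupavskii and Mustafa \cite{CKM}, building on work of Pach and Tardos and of Kupavskii, Mustafa and Pach. We include a short construction.

\begin{proof}
We begin with Assouad's argument \cite[Chapter 2]{Tsy}. Let $0<\delta\le1/2$ and $\psi_2=1/2$. Suppose that $\psi_1(0)=1/2$ and that $\psi_1=1/2+\delta$ at points $x_1,\dots,x_q$. Suppose also that $\G$ realizes all $2^q$ choices of experts at these points. Give each $x_i$ probability $\delta^\beta/q$, and put any remaining mass at the origin. Then $P_0\Gamma_{v,t}^2=\delta^{2+\beta}\one\{t\ge\delta\}$, so (G) holds.

Changing the expert at one point gives two laws of the sample whose Kullback--Leibler divergence, in one direction, is at most $K_0=4n\delta^{2+\beta}/q$. By the Bretagnolle--Huber inequality, the two error probabilities of any test between them sum to at least $e^{-K_0}/2$. Rounding $\hat\psi(x_i)$ to the nearer expert is such a test, and an error implies $|\hat\psi(x_i)-\psi_0(x_i)|\ge\delta/2$. Averaging over the $2^q$ choices and summing over $i$ gives excess risk at least $e^{-K_0}\delta^{2+\beta}/32$. It therefore suffices to construct examples with
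\begin{equation}\label{eq:need}
\delta^{2+\beta}=r_*,\qquad q\ge c_\beta\,n\delta^{2+\beta}.
\end{equation}

\emph{Part (i).} Let $\delta=(Md\log n/n)^{1/(3+\beta)}$ and $l=\lfloor\log_2(M/\delta)\rfloor$. For large $n$ we have $\delta\le1/2$, $l\ge c_\beta\log n$ and $2^l\le n$.

First let $d=4$. Take arbitrary bits $\sigma(j,y)$, indexed by $1\le j\le l$ and $y\in\{0,1\}^{l-1}$. Extend each word $b=(b_1,\dots,b_l)\in\{0,1\}^l$ by
\[
b_{l+j}=b_j+\sigma\big(j,(b_{j+1},\dots,b_{j+l-1})\big)\pmod2,\qquad j=1,\dots,l .
\]
Each step maps $(b_j,\dots,b_{j+l-1})$ bijectively to $(b_{j+1},\dots,b_{j+l})$. So exactly one word has $(b_j,\dots,b_{j+l-1})=(0,y)$, and the number of words with
\begin{equation}\label{eq:word}
(b_j,\dots,b_{j+l})=(0,y,1)
\end{equation}
equals $\sigma(j,y)$.

Associate with $b$ the binary fractions $s_1=0.b_l\cdots b_1$ and $s_2=0.b_{l+1}\cdots b_{2l}$. Condition \eqref{eq:word} prescribes leading digits of both. It is therefore equivalent to $(s_1,s_2)\in[a_1,a_1']\times[a_2,a_2']$, for a rectangle in $[0,1-2^{-l}]^2$ that depends only on $(j,y)$. This in turn is equivalent to $u(b)\le x_{j,y}$, where
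\[
u(b)=(1-s_1,\,s_1,\,1-s_2,\,s_2),\qquad x_{j,y}=(1-a_1,\,a_1',\,1-a_2,\,a_2').
\]
Thus the score $F(x)=\sum_b\one\{x\ge u(b)\}$ satisfies $F(x_{j,y})=\sigma(j,y)$.

For general $d$, repeat the construction on $\lfloor d/4\rfloor$ disjoint blocks of four coordinates, with separate bits for each block. Concatenate the knots $u(b)$ across the blocks, and pad them with zeros. Set the coordinates of a design point outside its own block equal to $1$. Then $F$ still has norm $2^l$, and it takes arbitrary prescribed binary values at $q=\lfloor d/4\rfloor\,l\,2^{l-1}$ fixed points.

Let $\psi_1$ equal $1/2+\delta$ where the first coordinate is at least $2^{-l}$, and $1/2$ elsewhere. Let the gate choose expert $1$ on $\{F>0\}$ and expert $2$ elsewhere. By Lemma \ref{lem:cost}, $S(F,\psi_1-\psi_2)\le2^l\delta\le M$, so we obtain $(M,n)$-ensembles. Finally,
\[
q\ge c_\beta Md\log n/\delta=c_\beta\,n\delta^{2+\beta},
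\]
which is \eqref{eq:need}.

\emph{Part (ii).} Let $\delta=n^{-1/(3+\beta)}$, $q=\lfloor1/(2\delta)\rfloor$ and $x_i=(i/q,0,\dots,0)$. Let $I_i$ be the part of the cube whose first coordinate lies in $[i/q,(i+1)/q)$. Take
\[
\bPsi=\Big\{\tfrac12+\delta\sum_{i=1}^q\sigma_i\one_{I_i}:\sigma\in\{0,1\}^q\Big\},
\]
whose members have norm at most $3/2$. Let $\psi_1$ and $\psi_2$ correspond to $\sigma\equiv1$ and $\sigma\equiv0$. Every gate that is constant on each $I_i$ preserves $\bPsi$. For large $n$ we have $n\delta^{2+\beta}=1/\delta\le4q$, which is \eqref{eq:need}.
\end{proof}

\paragraph{Discussion of Theorem \ref{thm:lower}.}
In these examples the oracle is $\psi_0$. The hypotheses of all three parts of Theorem \ref{thm:rate} hold, with $K=2$ and $\mu=1$. Rows (a) and (c) of Corollary \ref{cor:main} are therefore optimal up to constants. Since class (d) contains class (c), the exponent in row (d) is optimal as well.

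The example in (ii) satisfies the hypotheses of \cite[Theorem 3.1]{CSL}, with $d_1=d+1$ and constants independent of $n$. Every ensemble in it has excess risk at most $r_*/2$, so for the CSL the lower bound also holds with probability bounded away from zero. The exponent $1/2+2/(2+d_1)$ stated in that theorem exceeds $2/3$ for $d_1\le9$, and hence cannot hold uniformly when $2\le d_1\le9$. For $d_1\ge11$ it is smaller than $2/3$, and it tends to $1/2$ as $d_1$ grows.

\section{Practical Aspects and Scope}

The constraint in (a) and (b) involves only the gate and the fitted experts. Since $\mathcal F$ may depend on the data, the constraint can be imposed in every fold. Neither estimator uses $\beta$ or $\gamma$. For convex losses, Jensen's inequality transfers the upper bounds to the average of the $V$ fitted ensembles.

As in \cite{CSL}, the guarantees concern exact minimizers of the cross-validated risk, and not the local minima reached by alternating optimization. Our covering bounds are for the CSL, and not for every meta-learning model.

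Two questions remain open here. First, we do not know whether a single logarithm suffices in class (d). Lemma \ref{lem:cost} gives this for two experts of bounded variation and rectangular gates whose polynomially many cuts avoid the jumps of the experts. Second, the logarithm in Theorem \ref{thm:lower}(i) is obtained with overlapping orthants. We do not know whether it is needed when the scores must be indicators.

\section{Conclusions}

Selecting one expert at each point is statistically easier than fitting an arbitrary function of bounded sectional variation. Under the original hypotheses, the single step CSL approaches its oracle at the exact rate $n^{-2/3}$. Under a bound on the switching cost, the exact rate for $d\ge4$ is $(Md\log n/n)^{2/3}$, so the dimension enters as a factor and not as a power of the logarithm. Both rates improve polynomially when near ties between experts are rare. For strongly convex losses, one mixing step removes the variance condition at the oracle.

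\end{document}
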